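\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Qnorm}[1]{\left\Vert #1\right\Vert_{Q^{-1}}}

\begin{document}

\title{A short convergence proof for alternating cyclic extrapolation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Lepage-Saucier's theorem that alternating
cyclic extrapolation methods converge Q-linearly on symmetric positive
definite systems. Since the step length is a mean of inverse eigenvalues,
Jensen's inequality reduces the problem to pairs of eigenvalues, where a
difference of squares settles it. No lemma is needed. The argument covers all
orders $p\geq2$, keeps the original norm, and improves the contraction factor
from $(1-\lambda_{\min}/\lambda_{\max})^{1/2}$ to
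$(1-\lambda_{\min}/\lambda_{\max})^{p-1/2}$.
\end{abstract}

\section{Introduction}

Let $F:\mathbb{R}^{n}\rightarrow\mathbb{R}^{n}$ be a mapping whose fixed point
$x^{\ast}$ is to be computed. When plain iteration is slow, one can extrapolate
from a few successive values of $F$ with a scalar step length, as in
\citet{Lemarechal1971} or, for gradient descent, \citet{Barzilai1988}. A step
length can also serve several times in a row \citep{Friedlander1999}.
\citet{Raydan2002} used each Cauchy step twice and proved that the resulting
method converges Q-linearly on convex quadratics in an elliptic norm.

The alternating cyclic extrapolation (ACX) methods of \citet{Lepage2021}
compute a step length from differences of order $p$, use it $p$ times, and let
$p$ change between iterations. Their convergence theory concerns the mapping
\begin{equation}
F(x)=x-(Qx-b), \label{eq:F}
\end{equation}
where $Q$ is symmetric positive definite with eigenvalues
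$\lambda_{\min}=\lambda_{1}\leq\dots\leq\lambda_{n}=\lambda_{\max}$. Write
\[
\Qnorm{e}=\sqrt{e^{\intercal}Q^{-1}e},\qquad
\rho=1-\frac{\lambda_{\min}}{\lambda_{\max}}\in[0,1).
\]
Extending the result of Raydan and Svaiter, Theorem 1 of \citet{Lepage2021}
states that ACX converges Q-linearly in this norm whatever the orders $p\geq2$,
and its proof gives the factor $\sqrt{\rho}$.

That proof, the only one we know of,\footnote{Comparisons refer to the arXiv
version of August 2021. The later journal version was not consulted.} starts
from an identity of Girard--Waring type for $(x+y)^{2p-1}$, established in an
appendix by a recursion on sums of factorials. The identity splits the decrease
of the error into three terms. These are then bounded separately, by Rayleigh
quotients, by the Cauchy--Schwarz inequality and by the signs of the
coefficients.

The identity, the splitting and the three estimates can all be dropped.
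Lepage-Saucier motivates his method by observing that the step length is a
weighted mean of the numbers $1/\lambda_{j}$. We take this observation as the
basis of the proof. The squared norm of the next error is a convex function of
the step length, so the mean step does at least as well as a step
$1/\lambda_{j}$ drawn at random does on average. The average outcome of the
random step is a double sum over the eigenvalues, which can be bounded one pair
at a time.

The ingredients are classical. Treating normalized spectral weights as
probabilities goes back to \citet{Akaike1959}; see also \citet{Pronzato2006}.
Replacing a mean by an independent copy through Jensen's inequality is the
usual symmetrization device of probability theory (see \citealp{Ledoux1991}).
The constant $\rho$ also arises from pairs of eigenvalues in the analysis of
the Barzilai--Borwein method by \citet{Li2021}, a method whose sharp asymptotic
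rate was found by \citet{Yang2026}. Those two works give R-linear rates for
delayed step lengths, whereas the issue here is a contraction at every
iteration.

Section \ref{sec:ACX} recalls the method and its error recursion. Section
\ref{sec:proof} proves the theorem and comments on the rate, and Section
\ref{sec:discussion} concludes.

\section{Cyclic extrapolations of alternating orders}\label{sec:ACX}

Set $\Delta^{0}x=x$ and $\Delta^{i+1}x=\Delta^{i}F(x)-\Delta^{i}x$. Given
$x_{0}$ and integers $p_{k}\geq2$, iteration $k$ of ACX is
\begin{equation}
x_{k+1}=\sum_{i=0}^{p}\binom{p}{i}\sigma^{i}\Delta^{i}x_{k},\qquad
\sigma=\frac{|\langle\Delta^{p}x_{k},\Delta^{p-1}x_{k}\rangle|}
{\Vert\Delta^{p}x_{k}\Vert^{2}},\qquad p=p_{k}, \label{eq:ACX}
\end{equation}
with the Euclidean inner product and norm. The method stops if it reaches a
fixed point. In \citet{Lepage2021} the orders repeat periodically, so that
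ACX$^{3,2}$ uses $3,2,3,2,\dots$; here they may be arbitrary.

For the mapping (\ref{eq:F}), let $x^{\ast}=Q^{-1}b$ and $e=x-x^{\ast}$. Then
$\Delta x=-Qe$ and $F(x)-x^{\ast}=(I-Q)e$, so $\Delta^{i}x=(-Q)^{i}e$ for all
$i\geq1$ by induction. As long as $e_{k}=x_{k}-x^{\ast}$ is nonzero,
(\ref{eq:ACX}) is therefore well defined and reads
\begin{equation}
e_{k+1}=(I-\sigma Q)^{p}e_{k},\qquad
\sigma=\frac{e_{k}^{\intercal}Q^{2p-1}e_{k}}{e_{k}^{\intercal}Q^{2p}e_{k}}.
\label{eq:error}
\end{equation}

\section{Convergence for linear mappings}\label{sec:proof}

\begin{theorem}\label{thm}
For any starting point and any orders $p_{k}\geq2$, the ACX iterates
(\ref{eq:ACX}) for the mapping (\ref{eq:F}) satisfy
\[
\Qnorm{e_{k+1}}\leq\rho^{\,p_{k}-1/2}\Qnorm{e_{k}}.
\]
In particular, they converge Q-linearly to $x^{\ast}$ in the $Q^{-1}$ norm,
with factor at most $\sqrt{\rho}$.
\end{theorem}

\begin{proof}
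Let $e_{k}^{(i)}$ be the coordinates of $e_{k}$ in an orthonormal eigenbasis of
$Q$, and put $\mu_{i}=1/\lambda_{i}$ and
$w_{i}=(\lambda_{i}^{p}e_{k}^{(i)})^{2}$. As (\ref{eq:error}) is homogeneous in
$e_{k}$, we may assume that $\sum_{i}w_{i}=1$. Then
\begin{equation}
\sigma=\sum_{j}w_{j}\mu_{j},\quad
\Qnorm{e_{k}}^{2}=\sum_{i}w_{i}\mu_{i}^{2p+1},\quad
\Qnorm{e_{k+1}}^{2}=\sum_{i}w_{i}\mu_{i}(\mu_{i}-\sigma)^{2p}.
\label{eq:moments}
\end{equation}
Apply Jensen's inequality to the convex function $t\mapsto(\mu_{i}-t)^{2p}$,
and group the terms $(i,j)$ and $(j,i)$:
\[
\Qnorm{e_{k+1}}^{2}\leq\sum_{i,j}w_{i}w_{j}\,\mu_{i}(\mu_{i}-\mu_{j})^{2p}
=\sum_{i<j}w_{i}w_{j}\,(\mu_{i}+\mu_{j})(\mu_{i}-\mu_{j})^{2p}.
\]
For $i<j$ we have
$0\leq\mu_{i}-\mu_{j}=(1-\lambda_{i}/\lambda_{j})\mu_{i}\leq\rho\mu_{i}$, so
\[
(\mu_{i}+\mu_{j})(\mu_{i}-\mu_{j})^{2p}
=(\mu_{i}^{2}-\mu_{j}^{2})(\mu_{i}-\mu_{j})^{2p-1}
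\leq\rho^{2p-1}\mu_{i}^{2p+1}.
\]
Since $\sum_{j>i}w_{j}\leq1$, it follows that
$\Qnorm{e_{k+1}}^{2}\leq\rho^{2p-1}\Qnorm{e_{k}}^{2}$.
\end{proof}

This proves Lepage-Saucier's theorem in full, with a bound that now improves
with the order. One period of ACX$^{3,2}$, for instance, multiplies the norm of
the error by at most $\rho^{4}$, against $\rho$ in the original analysis.

One may ask how much is lost by passing to a random step. The next statement
shows that the loss in the exponent is exactly one half. It plays no part in
Theorem \ref{thm} and is proved in the appendix.

\begin{proposition}\label{prop}
For each order $p\geq2$, the largest $s$ such that
$\Qnorm{e_{k+1}}\leq\rho^{s}\Qnorm{e_{k}}$ for all $Q$ and all $e_{k}\neq0$ is
$s=p$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof shows why long steps do not spoil convergence. For $i<j$, the step
$1/\lambda_{i}$ used $p$ times can multiply the square of the $j$th error
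component by nearly $(\lambda_{j}/\lambda_{i})^{2p}$. But a step length built
from differences of order $p$ has weights with the factor $\lambda^{2p}$, and
so favors $1/\lambda_{j}$ over $1/\lambda_{i}$ by that same ratio. The two
effects offset each other within each pair of eigenvalues. Since this happens
inside a single iteration, the pattern in which the orders alternate is
irrelevant to the guarantee. Like the original theorem, the result is about
linear mappings, and it leaves open why alternating the orders helps in
practice.

\appendix
\part*{Appendix}

\section{Proof of the optimal exponent}

\begin{proof}[Proof of Proposition \ref{prop}]
Keep the notation of (\ref{eq:moments}), and put $y_{i}=\mu_{i}-\sigma$ and
$d=\sigma-\mu_{n}\geq0$. Then $0\leq y_{i}+d=\mu_{i}-\mu_{n}\leq\rho\mu_{i}$,
and
\[
y_{i}^{2p}+y_{i}d^{2p-1}\leq(y_{i}+d)^{2p}\leq\rho^{2p}\mu_{i}^{2p}.
\]
The first inequality follows from the binomial formula if $y_{i}\geq0$, and its
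left side is nonpositive if $-d\leq y_{i}<0$. Multiply by $w_{i}\mu_{i}$ and
sum over $i$. Because $\sum_{i}w_{i}y_{i}=0$, we have
$\sum_{i}w_{i}\mu_{i}y_{i}=\sum_{i}w_{i}y_{i}^{2}\geq0$. Hence
$\Qnorm{e_{k+1}}^{2}\leq\rho^{2p}\Qnorm{e_{k}}^{2}$, and $s=p$ is admissible.

Conversely, take $Q=\operatorname{diag}(1,\kappa)$ and
$e_{k}=(1,\kappa^{-1/2})^{\intercal}$, and let $\kappa\rightarrow\infty$. By
(\ref{eq:error}),
\[
\sigma=\frac{1+\kappa^{2p-2}}{1+\kappa^{2p-1}}=\frac{1}{\kappa}+O(\kappa^{-2}).
\]
Keeping only the first component of $e_{k+1}$ gives
\[
\frac{\Qnorm{e_{k+1}}}{\Qnorm{e_{k}}}\geq
\frac{(1-\sigma)^{p}}{\sqrt{1+\kappa^{-2}}}=1-\frac{p}{\kappa}+O(\kappa^{-2}).
\]
Since $\rho^{s}=1-s/\kappa+O(\kappa^{-2})$, no $s>p$ is admissible.
\end{proof}

\end{document}
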